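# Sum-of-Squares Lower Bounds for Non-Gaussian Component Analysis on Every Incoherent Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a distribution that agrees with $\mathcal N(0,1)$ on its first $k-1$ moments. Diakonikolas, Karmalkar, Pang and Potechin showed that Sum-of-Squares (SoS) of degree nearly $\sqrt{\log n}$, given $n^{(1-\varepsilon)k/2}$ Gaussian samples in $\mathbb R^n$, cannot exclude a direction along which the samples have law $A$. We ask whether the samples need to be random at all.

We show that small pairwise inner products suffice. For subgaussian $A$, *every* set of $n^{(1-\varepsilon)k/4}$ unit vectors with inner products $\widetilde O(n^{-1/2})$ fools SoS of degree $n^{\Omega(\varepsilon)}$. No non-degeneracy of $A$ is needed. For discrete $A$, the support constraints can be met exactly, still at polynomial degree. The exponent $k/4$ is optimal for the exact problem: when $k\ge 8$ is a multiple of 4, an explicit set of $O(n^{k/4})$ such vectors has a constant-degree refutation. The proof uses no graph matrices. It assembles a square root of the pseudo-calibrated moment matrix from the Cholesky factors of small sub-datasets.

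## 1 Introduction

In Non-Gaussian Component Analysis (NGCA), one is given points $x_1,\dots,x_m\in\mathbb R^n$ and a univariate law $A$. The task is to find a direction $v$ for which the projections $\langle x_u,v\rangle$ are distributed as $A$. Suitable choices of $A$ give the standard hard instances of mixture learning and robust estimation [DKS17]. The associated refutation task is to certify that no such $v$ exists.

Suppose that $A$ matches $k-1$ Gaussian moments and is non-degenerate. By [DKPP24], SoS of degree $o(\sqrt{\varepsilon\log n/\log\log n})$ fails at refutation on $n^{(1-\varepsilon)k/2}$ independent Gaussian samples. That proof has a probabilistic part, which bounds the norms of graph matrices, and an algebraic part, which analyzes "spiders". The algebraic part ends at the Gram matrix of the Hermite polynomials under $A$, which does not involve the data. This suggests the following question.

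> *How much of the NGCA lower bound is due to the randomness of the samples? Can a well-spread dataset be designed so that SoS certifies it with few points?*

We call a dataset well spread, or *incoherent*, if its normalized points have small pairwise inner products. This is essentially the hypothesis under which most projections of an arbitrary dataset are close to Gaussian [DF84].

**Prior Work on Deterministic Instances.** Earlier results concern Boolean projections. Bandeira and Kunisky [BK19] treat equiangular tight frames at degree 4. Mohanty, Raghavendra and Xu [MRX20] lift a Gram matrix to degree 4, at a loss depending on its entries, row norms and spectral norm. Kunisky [Kun20] reaches slowly growing degree under further incoherence and conditioning assumptions. Ghosh et al. [GJJ+20] handle $n^{3/2-\varepsilon}$ random points at polynomial degree, and conjecture that other sufficiently random inputs behave similarly.

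These results do not reach our regime, where the Gram matrix has rank at most $n$ and its norm can be an arbitrarily large power of $n$. We know of no earlier NGCA lower bound that assumes only pairwise incoherence.

**Informal Main Result.**

**Theorem 1.1 (Main Theorem, Informal).** *Let $A$ be subgaussian and match $k-1$ Gaussian moments. Consider any $m\le\mu^{-(1-\varepsilon)k/2}$ unit vectors whose pairwise inner products are at most $\mu$ in absolute value.*

1. *There is a pseudo-expectation of degree $\mu^{-\Omega(\varepsilon)}$ under which every $\langle x_u,v\rangle$ has nearly the moments of $A$.*
2. *If $A$ has finite support, then at degree $\mu^{-\Omega_A(\varepsilon)}$ it can also satisfy $\langle x_u,v\rangle\in\operatorname{supp}A$ exactly.*
3. *If $k\ge8$ is a multiple of 4, both statements fail for some $A$ and some dataset of size $O_k(\mu^{-k/2})$.*

**Remark 1.2.** On Gaussian data, our result and that of [DKPP24] are incomparable. We obtain polynomial degree and allow degenerate $A$, but our sample exponent is half of theirs.

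Item 3 shows that incoherence alone cannot give our conclusions with a larger exponent. It relies on the high precision of those conclusions. If the moments need only be correct up to a small constant, we place the threshold between $\mu^{-k/2}$ and $\mu^{-k}$ (Remark 7.1) and do not determine it.

### 1.1 Technical Overview of the Lower Bound

**Local square roots.** For a small set $U$ of data points, there is an actual measure $\nu_U$ on directions in which the projections onto $U$ are reweighted from Gaussian to $A$. Pseudo-calibration [BHK+16] is a truncated inclusion–exclusion of these measures. Write the moment matrix of $\nu_U$ as $R_U^\top R_U$, and apply the same inclusion–exclusion to the factors $R_U$. If the resulting series decays geometrically, its sum is an almost exact square root of the pseudo-calibrated matrix.

**The choice of factor.** As noted in [MRX20], truncating the square root of the planted density does not work. We take $R_U$ to be the Cholesky factor with respect to polynomial degree. This is in the spirit of the local Gram–Schmidt arguments for CSPs [BCK15, KMOW17]. In our setting, however, all pairs of constraints interact and the local measures are not consistent.

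**Decay via the Schwarz lemma.** We multiply all inner products involving the point $u$ by a complex variable $t_u$. The factor stays holomorphic and bounded on a large polydisc, regardless of how ill-conditioned $A$ is. Moment matching forces each entry of an inclusion–exclusion term to vanish to order $k$ in all but a few of the $t_u$. Each of these points therefore contributes a factor of about $\mu^{k/2}$, which pays for the $m$ ways of choosing it.

### 1.2 Organization of the Paper

Section 2 states the results formally. Section 3 proves the decay estimate, and Section 4 deduces approximate PSDness. Sections 5, 6 and 7 prove the three items of Theorem 1.1. Section 8 gives applications.

## 2 Technical Preliminaries and Formal Statement of Main Results

### 2.1 Notation

Let $\gamma=\mathcal N(0,1)$, with orthonormal Hermite polynomials $h_j$. We write $\|f\|_A$ for the norm of $L^2(A)$.

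Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $v\in\mathbb R^n$, with the norm $\|\cdot\|$ of $L^2(\mathcal N(0,I_n))$. Its *layers* are $\mathcal H_d=\mathcal P_d\ominus\mathcal P_{d-1}$. Hypercontractivity gives $\|p^2\|\le3^d\|p\|^2$ on $\mathcal P_d$. For matrices, $\|\cdot\|$ is the operator norm and $\top$ is the transpose without conjugation.

For even $D\ge2$, a *pseudo-expectation of degree $D$* is a linear functional $\widetilde{\mathbb E}$ on $\mathcal P_D$ with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}p^2\ge0$ for $p\in\mathcal P_{D/2}$. It *satisfies $g=0$* if it vanishes on all multiples of $g$ in $\mathcal P_D$. It is *Boolean* if it satisfies $v_i^2=1$ for all $i$. Our data points have norm 1 and $v$ has norm $\sqrt n$, which reverses the scaling of [DKPP24].

### 2.2 Main Results

**Definition 2.1.** Unit vectors $x_1,\dots,x_m\in\mathbb R^n$ are *$\mu$-incoherent* if $|\langle x_u,x_w\rangle|\le\mu$ for all $u\ne w$. They are *$\mu$-flat* if $\sum_i\max_u x_{ui}^4\le\mu^2$.

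Flatness is needed only to make $v$ Boolean. After a random rotation, all coordinates are $O(\sqrt{\log(mn)/n})$ with positive probability. So if $\mu\ge C\log(mn)/\sqrt n$ for an absolute constant $C$, the next two theorems hold without flatness, with Booleanity replaced by $|v|^2=n$.

**Theorem 2.2 (Main Theorem).** *Fix $\varepsilon\in(0,1)$, put $c=\varepsilon/128$, and let $\mu$ be sufficiently small. Let $k\ge4$, $B_0\ge1$ and $\log n$ all be at most $\mu^{-c}$. Suppose that $A$ matches the first $k-1$ moments of $\gamma$ and that $\mathbb E_A e^{y^2/B_0^2}\le2$.*

*Let $x_1,\dots,x_m$ be $\mu$-incoherent and $\mu$-flat, with $m\le\mu^{-(1-\varepsilon)k/2}$. Then for every even $D\le\mu^{-c}$ there is a Boolean pseudo-expectation of degree $D$ such that*
$$\big|\widetilde{\mathbb E}f(\langle x_u,v\rangle)\big|\le\sqrt\mu\,\|f\|_A+2^{-\mu^{-3c}}\|f\|_\gamma\tag{1}$$
*for every $u$ and every univariate $f$ of degree at most $D$ with $\mathbb E_Af=0$.*

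Taking $f=h_j-\mathbb E_Ah_j$ gives the soft constraints of [DKPP24] for each sample separately, with tolerance $O_{j,B_0}(\sqrt\mu)$.

**Theorem 2.3 (Exact constraints).** *In Theorem 2.2, let $A$ be a fixed law with $s$ atoms, and let $P$ be the monic polynomial of degree $s$ that vanishes on them. If $\mu$ is sufficiently small in terms of $\varepsilon$ and $A$, and $D\le\mu^{-c/s}$, then $\widetilde{\mathbb E}$ can be chosen to also satisfy $P(\langle x_u,v\rangle)=0$ for all $u$.*

The Gauss–Hermite quadrature law $A_s$ is supported on the roots of $h_s$ and matches $2s-1$ moments of $\gamma$.

**Theorem 2.4 (Optimality).** *Let $s\ge4$ be even and let $k=2s$. For infinitely many $n$ there is an explicit $\mu$-incoherent, $\mu$-flat dataset, with $\mu=s/\sqrt n$ and $m=(n+1)^{k/4}$, such that*
$$\frac1m\sum_uh_s(\langle x_u,v\rangle)=\kappa_n\quad\text{on }\{\pm1\}^n,\qquad|\kappa_n|=\Theta_s\big(n^{-\lceil s/4\rceil}\big).$$
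*Hence, for $A=A_s$, no Boolean pseudo-expectation of degree at least $s$ satisfies (1) or the exact constraints.*

### 2.3 One-Dimensional Preliminaries

Call $A$ *$B$-tame* if $\|yf\|_A\le B\sqrt{d+1}\,\|f\|_A$ for every $d$ and every polynomial $f$ of degree at most $d$. Laws on $[-B,B]$ are $B$-tame, and $\gamma$ is 2-tame.

Let $p_0,p_1,\dots$ be the orthonormal polynomials of $A$, with positive leading coefficients. If $A$ has only $s$ atoms, put $p_j=0$ for $j\ge s$. Define $V(i,j)=\mathbb E_A[p_ih_j]$. Then $V^\top V$ is the Hermite Gram matrix, called $\rho_0(\hat Q)$ in [DKPP24].

**Lemma 2.5.** *Let $A$ be $B$-tame, with $B\ge1$, and match $k-1$ moments of $\gamma$.*

- *(a) $V$ is upper triangular. Its $i$-th row is zero if $p_i=0$, and otherwise $V(i,i)>0$. Also $\|h_j\|_A\le(2B)^j$.*
- *(b) $V(i,j)=\mathbf 1_{i=j}$ whenever $i+j<k$.*
- *(c) $\mathbb E_A[p_iy^lp_j]$ vanishes if $l<|i-j|$. It equals $\mathbb E_\gamma[h_iy^lh_j]$ if $i+j+l<k$.*

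*Proof.* The claims about $V$ in (a) and the first claim in (c) follow from orthogonality. The norm bound follows by induction from $\sqrt{j+1}\,h_{j+1}=yh_j-\sqrt j\,h_{j-1}$.

Moment matching gives $p_i=h_i$ whenever $2i<k$. In (b) we may assume $i\le j$, so that $2i<k$. In the second claim of (c) we may assume $l\ge|i-j|$, so that $2i,2j<k$. In both cases we are integrating a polynomial of degree less than $k$, on which $A$ and $\gamma$ agree. ∎

**Lemma 2.6.** *If $\mathbb E_Ae^{y^2/B_0^2}\le2$ with $B_0\ge1$, then $A'=(1-2^{-T})A+2^{-T}\gamma$ is $B$-tame with $B^2=2B_0^2\ln(16B_0^22^T)+5$.*

*Proof.* Let $\deg f\le d$ and $\|f\|_\gamma=1$, so that $\|f\|_{A'}^2\ge2^{-T}$. Mehler's formula states that $\sum_jz^jh_j(y)^2=(1-z^2)^{-1/2}e^{zy^2/(1+z)}$. With $z=1/(4B_0^2)$, it gives
$$y^2f(y)^2\le y^2\sum_{j\le d}h_j(y)^2\le2(4B_0^2)^{d+1}e^{y^2/(2B_0^2)}.$$
Put $y_0^2=(B^2-5)(d+1)$. Then
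$$\int_{|y|>y_0}y^2f^2\,dA\le4(4B_0^2)^{d+1}e^{-y_0^2/(2B_0^2)}\le2^{-T}.$$
Therefore $\|yf\|_{A'}^2\le y_0^2\|f\|_{A'}^2+2^{-T}(1+4(d+1))\le B^2(d+1)\|f\|_{A'}^2$. ∎

## 3 Local Measures and Their Factorization

### 3.1 Sites and Pseudo-calibration

We treat data points and coordinate vectors alike and call them *sites*. Site $u\in[N]$ has a unit vector $e_u\in\mathbb R^n$, a weight $\theta_u>0$, and a $B$-tame law $A_u$ matching $k_u-1\ge1$ moments of $\gamma$. Here $B\ge2$. Put $y_u=\langle e_u,v\rangle$ and $G_{uw}=\langle e_u,e_w\rangle$.

Throughout Sections 3 and 4, the integers $D\ge1$ and $T\ge D+4$ and the number $K$ satisfy
$$|G_{uw}|\le\theta_u\theta_w\ \ (u\ne w),\qquad K\ge20BT^3,\qquad\delta:=2\sum_u(K\theta_u)^{k_u}\le\tfrac14.\tag{2}$$
In particular $K\theta_u<1$. We set
$$\Xi=(81KN^2)^D,\qquad\eta=\Xi^22^{-T}.$$

All sets of sites below have size at most $T$. For such a set $U$, the Gram matrix $G_U$ is positive definite. Let $\rho_U$ be the density of $\mathcal N(0,G_U)$ with respect to $\gamma^U$.

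Define a positive measure $\nu_U$ on $\mathbb R^n$ as follows. The marginal of $y_U$ is $\rho_U\cdot\bigotimes_{u\in U}A_u$. Given $y_U$, the vector $v$ has its conditional law under $\mathcal N(0,I_n)$. Lemma 3.3 shows that the moments we use are finite.

For any family $(F_U)$, define
$$\Delta_SF=\sum_{U\subseteq S}(-1)^{|S\setminus U|}F_U,\qquad[F]=\sum_{|S|\le T}\Delta_SF.$$
Our candidate functional is $L=[\nu]$. If each $A_u$ has a density $g_u$ with respect to $\gamma$, then $\Delta_S\nu$ has density $\prod_{u\in S}(g_u(y_u)-1)$ with respect to $\mathcal N(0,I_n)$. Thus $L$ is pseudo-calibration with a Gaussian prior, truncated by the number of samples involved, as in [BBH+21].

### 3.2 The Canonical Factor

Block structure always refers to degree, and $X^0$ denotes the block-diagonal part of $X$.

**Fact 3.1.** *Every real PSD block matrix has a unique factorization $M=R^\top R$ in which $R$ is block upper triangular, $R^0$ is PSD, and $\operatorname{range}R\subseteq\operatorname{range}R^0$.*

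This is block Cholesky factorization. The block rows are determined in order by
$$R_{dd}=\Big(M_{dd}-\sum_{i<d}R_{id}^\top R_{id}\Big)^{1/2},\qquad R_{dd'}=R_{dd}^+\Big(M_{dd'}-\sum_{i<d}R_{id}^\top R_{id'}\Big),$$
where $+$ denotes the pseudo-inverse. We call $R$ the *canonical factor*.

Define $M_U$ on $\mathcal P_D=\bigoplus_d\mathcal H_d$ by $\langle p,M_Uq\rangle=\nu_U(pq)$. Let $R_U$ be its canonical factor, and let $Z_U=(R_U^0)^+$. Let $\tau\in(0,1]$ be a lower bound on the nonzero entries $V_u(j,j)$, $j\le D$, of all sites. We need $Z$ and $\tau$ only in Section 6.

**Proposition 3.2 (Decay).** *For $0\le j\le T$,*
$$\sum_{|S|=j}\|\Delta_SR\|\le\Xi\,4^{-j},\qquad\sum_{|S|=j}\|\Delta_SZ\|\le\tau^{-D}\,\Xi\,4^{-j}.$$

The rest of this section proves the proposition. Fix a set $W$. For $U\subseteq W$, put $\pi_U=\bigotimes_{u\in U}A_u\otimes\gamma^{W\setminus U}$. Under $\nu_U$, the marginal of $y_W$ is $\rho_W\pi_U$. The component $v^\perp$ of $v$ orthogonal to $\{e_w:w\in W\}$ is an independent standard Gaussian.

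Hence every $M_U$ with $U\subseteq W$ respects the decomposition
$$\mathcal P_D=\bigoplus_j\mathcal P_{D-j}(y_W)\otimes\mathcal H_j(v^\perp)\tag{3}$$
and acts as the identity on the second tensor factors. By uniqueness, so do $R_U$ and $Z_U$. Their summands for $j>0$ are leading principal submatrices of the summand for $j=0$. It therefore suffices to bound $\Delta_WR$ and $\Delta_WZ$ on $\mathcal P_D(y_W)$.

From now on, matrices are indexed by $\alpha,\beta\in\mathbb N^W$ of total degree at most $D$. The number of indices is $r\le(T+1)^D$.

### 3.3 A Holomorphic Formula for the Factor

Let $\mathbb D=\{t\in\mathbb C^W:|t_u|<1/(K\theta_u)\}$. This polydisc contains $\mathbf 1=(1,\dots,1)$. Let $\Gamma(t)$ have zero diagonal and off-diagonal entries $t_ut_wG_{uw}$. Put
$$q_t(y)=-\tfrac12\operatorname{tr}\log(I+\Gamma)+\tfrac12y^\top\Gamma(I+\Gamma)^{-1}y,\qquad\rho_t=e^{q_t}.$$
Then $\rho_{\mathbf 1}=\rho_W$.

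**Lemma 3.3.**

- *(a) For $\deg f\le D$, the series $\sum_jq_t^jf/j!$ converges in $L^2(\pi_U)$ uniformly on $\mathbb D$, and $\|(\rho_t-1)f\|_{\pi_U}\le\|f\|_{\pi_U}/(100T^2)$.*
- *(b) In each $q_t^j$, the coefficient of a monomial of degree $l$ in $y_u$ is divisible by $t_u^l$.*

*Proof.* We have $\|\Gamma\|\le T/K^2$. So the absolute values of the coefficients of $q_t$ sum to at most $2T^3/K^2$. Apply tameness one coordinate at a time. For $g$ of degree at most $d$, this gives
$$\|q_tg\|_{\pi_U}\le\frac{2B^2T^3}{K^2}(d+2)\|g\|_{\pi_U}\le\frac{d+2}{200T^3}\|g\|_{\pi_U}.$$
Since $\prod_{i=1}^j(D+2i)\le j!\,T^j$, the $j$-th term of the series has norm at most $(200T^2)^{-j}\|f\|_{\pi_U}$. This proves (a).

For (b), the $(u,w)$ entry of $\Gamma(I+\Gamma)^{-1}$ is divisible by $t_ut_w$, including when $u=w$. ∎

Let $p_\alpha$ be the product orthonormal polynomials of $\pi_U$. Let $\Pi_U$ be the coordinate projection onto the indices with $p_\alpha\ne0$. Define
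$$(V_U)_{\alpha\beta}=\int p_\alpha h_\beta\,d\pi_U,\qquad E_U(t)_{\alpha\beta}=\int p_\alpha p_\beta(\rho_t-1)\,d\pi_U.$$

The matrix $V_U$ is a restriction of the tensor product of the one-dimensional matrices $V$. By Lemma 2.5(a), it is block upper triangular and $\|V_U\|\le\sqrt r(2B)^D$. Its block-diagonal part $\Lambda_U$ is a nonnegative diagonal matrix with the same range as $\Pi_U$. By Lemma 3.3, $E_U$ is holomorphic and $\|E_U\|\le1/(100T^2)$.

**Step 1: Factoring $I+E_U$.** Let $\mathcal T$ keep the blocks above the diagonal, halve the diagonal blocks, and delete the rest. Extracting one block diagonal is a contraction, so $\|\mathcal T\|\le T$. Therefore
$$Y\mapsto\mathcal T(E_U-Y^\top Y)$$
maps the ball $\|Y\|\le1/(50T)$ into itself, with Lipschitz constant at most $1/25$. Iterating from $0$ gives a holomorphic fixed point $Y$ with $Y=\Pi_UY\Pi_U$.

Put $C_U=I+Y$. It is block upper triangular, commutes with $\Pi_U$, and satisfies $C_U^\top C_U=I+E_U$. Define
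$$X_U=C_UV_UC_\emptyset^{-1},\qquad\text{so that}\qquad X_U^0=C_U^0\Lambda_U(C_\emptyset^0)^{-1}.$$

At $t=\mathbf 1$, the Gram matrix of the polynomials $h_\alpha(y_W)$ under $\nu_U$ is $V_U^\top(I+E_U)V_U$. The case $U=\emptyset$ shows that $C_\emptyset$ converts coefficients in this basis to orthonormal coordinates adapted to the layers. In those coordinates, $M_U=X_U^\top X_U$.

**Step 2: The polar factor.** It remains to make the diagonal blocks PSD, with a bound that is independent of the conditioning of $\Lambda_U$. Write
$$\mathsf H=\begin{pmatrix}0&X_U^0\\X_U^{0\top}&0\end{pmatrix}=\mathsf C\mathsf J\mathsf C^\top,\qquad\mathsf J=\begin{pmatrix}0&\Lambda_U\\\Lambda_U&0\end{pmatrix},\qquad\mathsf C=\begin{pmatrix}C_U^0&0\\0&(C_\emptyset^0)^{-\top}\end{pmatrix}.$$
Here $\|\mathsf C^{-1}-I\|\le1/49$. So $(\mathsf C^\top\mathsf C)^{-1}=I+\mathsf N$ with $\|\mathsf N\|\le0.05$.

Let $\Omega$ be the union of the open discs $|\zeta-\lambda|<\lambda/2$, over the positive entries $\lambda$ of $\Lambda_U$. If $\zeta\ne0$ lies outside $\Omega\cup(-\Omega)$, then $\|(\mathsf J-\zeta)^{-1}\|\le3/|\zeta|$. Since $\mathsf H-\zeta=\mathsf C(\mathsf J-\zeta-\zeta\mathsf N)\mathsf C^\top$, a Neumann series gives
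$$\|(\zeta-\mathsf H)^{-1}\|\le4/|\zeta|\tag{4}$$
for all such $\zeta$ and all $t\in\mathbb D$.

Using subscripts for the four blocks of the resolvent, define
$$O_U=\frac1{\pi i}\oint_{\partial\Omega}(\zeta-\mathsf H)^{-1}_{12}\,d\zeta,\qquad Z_U(t)=\frac1{\pi i}\oint_{\partial\Omega}(\zeta-\mathsf H)^{-1}_{22}\,\frac{d\zeta}\zeta,\qquad R_U(t)=O_U^\top X_U.$$
These are holomorphic on $\mathbb D$. Each disc contributes at most $2\pi$ to $\oint|d\zeta|/|\zeta|$, and $|\zeta|\ge\tau^D/2$ on $\partial\Omega$. Hence $\|O_U\|\le8r$, and
$$r\|R_U(t)\|\le9r^{5/2}(2B)^D\le K^D,\qquad r\|Z_U(t)\|\le16r^2\tau^{-D}\le\tau^{-D}K^D.\tag{5}$$

At $t=\mathbf 1$, the matrix $\mathsf H$ is real and symmetric. By (4), its eigenvalues in $\Omega$ are exactly its positive eigenvalues. The singular value decomposition then shows that $O_U$ is the partial isometry in $X_U^0=O_U|X_U^0|$, and that $Z_U(\mathbf 1)=|X_U^0|^+$.

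Now $O_U$ is block diagonal, $O_UO_U^\top=\Pi_U$, and $X_U=\Pi_UX_U$. So $R_U(\mathbf 1)$ is a factor of $M_U$ with all the properties in Fact 3.1. We conclude that $R_U(\mathbf 1)=R_U$ and $Z_U(\mathbf 1)=Z_U$.

### 3.4 Order of Vanishing

**Lemma 3.4.** *Let $u\in W\setminus U$ and $U'=U\cup\{u\}$. If $\alpha_u=\beta_u=0$, then the $(\alpha,\beta)$ entries of $R_{U'}(t)-R_U(t)$ and $Z_{U'}(t)-Z_U(t)$ are divisible by $t_u^{k_u}$.*

*Proof.* We use two classes of holomorphic matrices.

- A matrix is *regular* if each $(\alpha,\beta)$ entry is divisible by $t_u^{|\alpha_u-\beta_u|}$.
- A matrix is *negligible* if each $(\alpha,\beta)$ entry is divisible by $t_u^{\max(0,\,k_u-\alpha_u-\beta_u)}$.

For the doubled matrices of Step 2, we apply these definitions to each of the four blocks.

By the triangle inequality, products of regular matrices are regular. Likewise, the product of a regular and a negligible matrix, in either order, is negligible. By Cayley–Hamilton, a regular matrix that is invertible throughout $\mathbb D$ has a regular inverse.

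Write $X\equiv X'$ if both matrices are regular and their difference is negligible. This relation is preserved by sums, products, transposes, inverses, $\mathcal T$, taking block-diagonal parts, uniform limits and contour integrals.

Expand $\rho_t$ in powers of $q_t$, and integrate each monomial one coordinate at a time. Lemmas 3.3(b) and 2.5(c) show that $E_{U'}\equiv E_U$ and that $E_\emptyset$ is regular. By the iteration in Step 1, $C_{U'}\equiv C_U$ and $C_\emptyset$ is regular. Lemma 2.5(b) gives $\Lambda_{U'}\equiv\Lambda_U$, and hence $X_{U'}^0\equiv X_U^0$.

By (4), we may use the union of the two regions $\Omega$ for both $U$ and $U'$ without changing the integrals. Therefore $O_{U'}\equiv O_U$ and $Z_{U'}\equiv Z_U$.

Finally, $V_U$ is regular because it is the identity in coordinate $u$, and $V_{U'}-V_U$ is negligible by Lemma 2.5(b). Thus both terms in
$$R_{U'}-R_U=(O_{U'}^\top C_{U'}-O_U^\top C_U)V_UC_\emptyset^{-1}+O_{U'}^\top C_{U'}(V_{U'}-V_U)C_\emptyset^{-1}$$
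are negligible. ∎

*Proof of Proposition 3.2.* Suppose that $\phi$ is holomorphic on $\mathbb D$ and divisible by $t_u^{l_u}$ for each $u$. The Schwarz lemma, applied in each variable, gives
$$|\phi(\mathbf 1)|\le\sup_{\mathbb D}|\phi|\cdot\prod_u(K\theta_u)^{l_u}.\tag{6}$$

By Lemma 3.4, the $(\alpha,\beta)$ entry of $\Delta_WR(t)$ is divisible by $t_u^{k_u}$ for every $u\in W$ outside the supports of $\alpha$ and $\beta$. These supports contain at most $2D$ sites. The norm of an $r\times r$ matrix is at most $r$ times its largest entry, so (5) and (6) give
$$\|\Delta_WR\|\le K^D2^{|W|}\max_{W_0\subseteq W,\ |W_0|\le2D}\ \prod_{u\in W\setminus W_0}(K\theta_u)^{k_u}.$$
Summing over $W_0$ and $W\setminus W_0$, we obtain
$$\sum_{|W|=j}\|\Delta_WR\|\le K^D\sum_{i\le\min(j,2D)}(2N)^i\delta^{j-i}\le K^D(9N)^{2D}4^{-j}=\Xi\,4^{-j}.$$
The same argument applies to $Z$, with the extra factor $\tau^{-D}$ from (5). ∎

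## 4 PSDness via Inclusion–Exclusion

**Lemma 4.1 (Product rule).** *Suppose that $\sum_{|S|=j}\|\Delta_SF\|\le a4^{-j}$ and $\sum_{|S|=j}\|\Delta_SF'\|\le a'4^{-j}$ for all $j\le T$. Then*
$$\big\|[FF']-[F][F']\big\|\le aa'2^{-T},\qquad\sum_{|S|=T}\|\Delta_S(FF')\|\le aa'2^{-T}.$$

*Proof.* Möbius inversion gives $\Delta_W(FF')=\sum_{S\cup S'=W}\Delta_SF\,\Delta_{S'}F'$. The first quantity therefore involves only pairs with $|S|+|S'|>T$. The second involves only pairs with $|S|+|S'|\ge T$. Both are at most $aa'\sum_{j\ge T}(j+1)4^{-j}$, which is at most $aa'2^{-T}$ since $T\ge5$. ∎

**Proposition 4.2.** *Under (2), the functional $L$ has the following properties.*

- *(a) $L(p^2)\ge\|[R]p\|^2-\eta\|p\|^2$ for all $p\in\mathcal P_D$.*
- *(b) If $f$ vanishes on $\operatorname{supp}A_u$ and $F\in\mathcal P_D$ is a multiple of $f(y_u)$, then $|L(F)|\le\eta\|F\|$.*
- *(c) If $\deg f\le D$ and $\mathbb E_{A_u}f=0$, then $|L(f(y_u))|\le2\delta K\theta_u\|f\|_{A_u}+\eta\|f\|_\gamma$.*
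- *(d) $|L(1)-1|\le1/3$.*

*Proof.* We have $L(p^2)=\langle p,[R^\top R]p\rangle$. So (a) follows from Proposition 3.2 and Lemma 4.1.

For (b) and (c), pair each set $S\not\ni u$ with $S\cup\{u\}$. This gives
$$L(F)=\sum_{S\not\ni u,\ |S|<T}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}\nu_{U\cup\{u\}}(F)+\sum_{S\not\ni u,\ |S|=T}\langle1,(\Delta_SM)F\rangle.$$
By Lemma 4.1, the last sum is at most $\eta\|F\|$ in absolute value. In case (b), every term of the first sum is zero.

In case (c), take $W=S\cup\{u\}$. The term indexed by $S$ is $\phi_S(\mathbf 1)$, where
$$\phi_S(t)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\int f(y_u)(\rho_t-1)\,d\pi_{U\cup\{u\}}.$$
We have $\phi_\emptyset=0$, and $|\phi_S|\le2^{|S|}\|f\|_{A_u}$ by Lemma 3.3(a).

By Lemma 3.3(b) and moment matching, $\phi_S$ is divisible by $t_w^{k_w}$ for each $w\in S$. It is also divisible by $t_u$, because $\rho_t$ does not depend on $y_u$ when $t_u=0$. By (6), these terms sum to at most $K\theta_u\|f\|_{A_u}\sum_{j\ge1}\delta^j$ in absolute value. This proves (c).

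The same argument, with $f=1$ and no distinguished site, gives $|L(1)-1|\le\sum_{j\ge1}\delta^j\le1/3$. ∎

## 5 Putting Things Together: Proof of Theorem 2.2

**Choice of sites.** Let $T=\lceil\mu^{-4c}\rceil$ and $K=\mu^{-16c}=\mu^{-\varepsilon/8}$. We use $N=m+n$ sites.

- Data point $x_u$ has the law $A'$ of Lemma 2.6, with $k_u=k$ and $\theta_u=\mu^{1/2-\varepsilon/4}$.
- The $i$-th coordinate vector has the uniform law on $\{\pm1\}$, with $k_i=4$ and $\theta_i=\mu^{-1/2+\varepsilon/4}\big(\max_ux_{ui}^4+\mu^2/n\big)^{1/4}$.

The bounds on $G$ in (2) hold by construction. All the laws are $B$-tame with $B=O(\mu^{-3c})$, so $20BT^3\le K$ for small $\mu$. The bound on $m$ and flatness give
$$\delta\le2\mu^{k\varepsilon/8}+4\mu^{\varepsilon/2}\le6\mu^{\varepsilon/2}.$$
Thus (2) holds. Moreover, $\delta K\theta_u\le6\mu^{1/2+\varepsilon/8}$ for data sites, and $\log\Xi=O(\mu^{-2c}\log(1/\mu))=o(T)$.

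**Rounding to the cube.** Let $\bar F$ be the multilinear reduction of $F\in\mathcal P_D$. The difference $F-\bar F$ is a sum of multiples of the $v_i^2-1$, each of degree at most $D$, whose norms total at most $(nD)^{O(D)}\|F\|$. By Proposition 4.2(b),
$$|L(\bar F)-L(F)|\le\eta'\|F\|,\qquad\eta'=(nD)^{O(D)}\eta.$$
Put $\eta''=\eta+3^D\eta'$ and define
$$\widetilde{\mathbb E}F=\frac{L(\bar F)+\eta''\,\mathbb E_{v\sim\{\pm1\}^n}F}{L(1)+\eta''}.$$
This functional is normalized and Boolean, so it suffices to check positivity on multilinear $p\in\mathcal P_{D/2}$. For such $p$, Proposition 4.2(a) gives $L(\overline{p^2})\ge-\eta''\|p\|^2$. The average of $p^2$ over the cube is $\|p\|^2$. Hence $\widetilde{\mathbb E}p^2\ge0$.

**The moments.** The denominator above is at least $2/3$, and the numerator is within $2^{-T/2}\|F\|$ of $L(F)$. If $\mathbb E_Af=0$, then
$$|\mathbb E_{A'}f|\le2^{-T}\|f\|_\gamma,\qquad\|f-\mathbb E_{A'}f\|_{A'}\le\|f\|_A+2^{-T/2}\|f\|_\gamma.$$
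Applying Proposition 4.2(c) to $f-\mathbb E_{A'}f$ gives
$$|\widetilde{\mathbb E}f(y_u)|\le18\mu^{1/2+\varepsilon/8}\|f\|_A+O(2^{-T/2})\|f\|_\gamma.$$
This implies (1) for small $\mu$. ∎

## 6 Exact Constraints: Proof of Theorem 2.3

We keep the sites and parameters of Section 5, with $A$ itself in place of $A'$. It is tame because it is bounded, and $\tau$ now depends only on $A$.

As in [GJJ+20], we project an approximate solution onto the constraints. We need the projection to be well conditioned, and we need $L$ to be strictly positive modulo the constraints.

Let $P_u$ be the monic polynomial whose simple roots are the atoms of site $u$, and let $s_u\le s$ be its degree. Since $\mathbb E_{A_u}P_u^2=0$, we have $2s_u\ge k_u$. Let $\mathcal I_d$ be the span of the multiples of the $P_u(y_u)$ that have degree at most $d$.

Let $a_u$ be the derivative in direction $e_u$. Its adjoint $a_u^*=y_u-a_u$ maps $\mathcal H_d$ to $\mathcal H_{d+1}$, and $[a_u,a_w^*]=G_{uw}$. Put
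$$b_u=a_u^{s_u},\qquad\mathcal J_d=\sum_ub_u^*\mathcal H_{d-s_u},\qquad\mathcal Q_d=\bigoplus_{j\le d}(\mathcal H_j\ominus\mathcal J_j).$$
For $\xi\in\mathcal H_{d-s_u}$, the top layer of $P_u(y_u)\xi$ is $b_u^*\xi$. Hence $\mathcal P_d=\mathcal Q_d+\mathcal I_d$. The spaces $\mathcal Q_d$ are analogues of the multiharmonic polynomials in [Kun20].

**Lemma 6.1 (Division).** *We have $\mathcal Q_D\cap\mathcal I_D=0$. Every $F\in\mathcal P_D$ can be written as $g+\sum_uF_u$, where $g\in\mathcal Q_D$, each $F_u\in\mathcal P_D$ is a multiple of $P_u(y_u)$, and $\sum_u\|F_u\|\le\Xi\|F\|$.*

*Proof.* Fix $d\le D$. For $\xi=(\xi_u)$ with $\xi_u\in\mathcal H_{d-s_u}$, put $\partial\xi=\sum_ub_u^*\xi_u$. A *trivial relation* is a tuple with $\xi_u=b_w^*\omega$ and $\xi_w=-b_u^*\omega$ for some $u\ne w$, and all other entries zero. Trivial relations lie in $\ker\partial$.

We claim that $\|\partial\xi\|^2\ge\frac12\|\xi\|^2$ whenever $\xi$ is orthogonal to all trivial relations. Such a tuple has $b_w\xi_u=b_u\xi_w$, so $\langle\xi_u,b_w^*b_u\xi_w\rangle\ge0$. Also $\|b_u^*\xi_u\|\ge\|\xi_u\|$. Therefore
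$$\|\partial\xi\|^2\ge\|\xi\|^2+\sum_{u\ne w}\langle\xi_u,[b_u,b_w^*]\xi_w\rangle.$$
The commutator is
$$[b_u,b_w^*]=\sum_{j\ge1}j!\binom{s_u}j\binom{s_w}jG_{uw}^j\,(a_w^*)^{s_w-j}a_u^{s_u-j}.$$
By Cauchy–Schwarz and AM–GM, the sum over $u\ne w$ has absolute value at most
$$O_s(1)\sum_u\sum_{i<s}\ \sum_{w:\,s_w>i}\theta_w^{2(s_w-i)}\|a_w^i\xi_u\|^2.\tag{7}$$

Now $a_w^i\xi_u=\langle e_w^{\otimes i},\nabla^i\xi_u\rangle$, and $\mathbb E|\nabla^i\xi_u|^2\le D^i\|\xi_u\|^2$ under the Gaussian measure. The Gram matrix of the tensors $\theta_w^{s_w-i}e_w^{\otimes i}$, over $s_w>i$, has norm at most
$$\max_w\theta_w^2+\sum_w\theta_w^{2s_w}\le2K^{-2}.$$
So (7) is $O_s(D^sK^{-2})\|\xi\|^2$. Since $D^s\le\mu^{-c}$, the claim follows.

By the claim, $\ker\partial$ is spanned by trivial relations. Each of them is the top layer of an identity $P_u\cdot(P_w\omega)-P_w\cdot(P_u\omega)=0$. Subtracting such identities shows that $\mathcal I_d\cap\mathcal P_{d-1}=\mathcal I_{d-1}$. Hence the highest nonzero layer of an element of $\mathcal I_D$ lies in some $\mathcal J_d$. This proves $\mathcal Q_D\cap\mathcal I_D=0$.

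To divide $F$, work from $d=D$ down to $d=1$. Write the $\mathcal J_d$-component of the current remainder $F'$ as $\partial\xi$ with $\|\xi\|\le2\|F'\|$, and subtract $\sum_uP_u(y_u)\xi_u$. The norms of the subtracted terms total $O_A(D^{s/2}\sqrt N)\|F'\|\le KN\|F'\|$. Over all steps, they total at most $(1+KN)^D\|F\|\le\Xi\|F\|$. ∎

**Lemma 6.2 (Strict positivity).** *For $g\in\mathcal Q_D$, we have $\|[R]g\|\ge\sigma\|g\|$, where $\sigma=(7\Xi^2\tau^{-D})^{-(D+1)}$.*

*Proof.* Apply Section 3.3 with $W=U$. The kernel of $X_U^0$ is spanned by the top layers of the $h_\alpha(y_U)$ with $\alpha_u\ge s_u$ for some $u\in U$. These are proportional to $\prod_w(a_w^*)^{\alpha_w}1$. Together with (3), this gives $\ker R_U^0\subseteq\bigoplus_d\mathcal J_d$.

The orthogonal projection $Z_UR_U^0$ therefore fixes $\mathcal Q_D$ for every $U$. So $[ZR^0]g=g$ for all $g\in\mathcal Q_D$. By Proposition 3.2 and Lemma 4.1,
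$$\|[Z][R^0]g-g\|\le\tau^{-D}\eta\|g\|\le\tfrac12\|g\|.$$
Since $\|[Z]\|\le\frac43\tau^{-D}\Xi$, we get $\|g\|\le3\tau^{-D}\Xi\,\|[R^0]g\|$.

Apply this to each layer $g_d$ of $g$. The matrix $[R]$ is block upper triangular and has norm at most $2\Xi$. Hence
$$\|g_d\|\le3\tau^{-D}\Xi\big(\|[R]g\|+2\Xi\|g_{>d}\|\big).$$
So $\|[R]g\|+\|g_{\ge d}\|$ grows by a factor of at most $7\Xi^2\tau^{-D}$ each time $d$ decreases by one. Going from $d=D+1$ to $d=0$ proves the lemma. ∎

*Proof of Theorem 2.3.* Define $\widetilde{\mathbb E}F=L(g)/L(1)$, where $g$ is the component of $F$ in $\mathcal Q_D$ along $\mathcal I_D$. This functional is normalized and vanishes on $\mathcal I_D$. So it satisfies all the equations, including Booleanity.

By Lemma 6.1 and Proposition 4.2(b),
$$|L(1)\widetilde{\mathbb E}F-L(F)|\le\eta\Xi\|F\|.$$
Together with Proposition 4.2(c) and (d), this gives (1).

Given $p\in\mathcal P_{D/2}$, choose $g\in\mathcal Q_{D/2}$ with $p-g\in\mathcal I_{D/2}$. Then $p^2-g^2\in\mathcal I_D$. By Proposition 4.2(a) and Lemma 6.2,
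$$L(1)\widetilde{\mathbb E}p^2=L(1)\widetilde{\mathbb E}g^2\ge(\sigma^2-\eta-3^D\eta\Xi)\|g\|^2.$$
This is nonnegative, because $\eta=2^{-T+o(T)}$ while $\log(1/\sigma)=O_A(D\log\Xi)=o(T)$. ∎

## 7 Optimality of the Exponent: Proof of Theorem 2.4

We use a dual BCH code. Let $\mathbb F$ be a finite field of characteristic 2 with $n+1$ elements. For each polynomial $f(z)=\sum_{j=1}^{s/2}f_jz^{2j-1}$ over $\mathbb F$, put
$$x_f=n^{-1/2}\big((-1)^{\operatorname{Tr}f(z)}\big)_{z\in\mathbb F^\times}.$$
There are $(n+1)^{s/2}$ such vectors, and they are $\mu$-flat.

The Weil–Carlitz–Uchiyama bound [MS77] states that $|\sum_{z\in\mathbb F}(-1)^{\operatorname{Tr}f(z)}|\le(\deg f-1)\sqrt{|\mathbb F|}$ when $\deg f$ is odd. For large $n$, it shows that the vectors are $(s/\sqrt n)$-incoherent.

Let $S\subseteq\mathbb F^\times$ with $1\le|S|\le s$. The average over $f$ of $\prod_{z\in S}(-1)^{\operatorname{Tr}f(z)}$ vanishes unless $\sum_{z\in S}z^j=0$ for all odd $j<s$. Squaring would extend these equations to all $1\le j\le s$, which contradicts the nonvanishing of the Vandermonde determinant. So the coordinates of a random $x_f$ are $s$-wise independent.

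It follows that, for Boolean $v$, the average of $h_s(\langle x_f,v\rangle)$ equals the expectation of $h_s$ at a normalized sum of $n$ independent signs. By the Hermite generating function, this number $\kappa_n$ is $\sqrt{s!}$ times the coefficient of $t^s$ in
$$e^{-t^2/2}\cosh(t/\sqrt n)^n=\exp\Big(-\frac{t^4}{12n}+\frac{t^6}{45n^2}-\cdots\Big).$$

A product of $j$ terms of the exponent contributes at order $n^{j-s/2}$. The largest possible $j$ is $\lfloor s/4\rfloor$. Exactly one kind of product attains it: all factors are $t^4$, except for a single $t^6$ when $s\equiv2\pmod4$. There is thus no cancellation, and $|\kappa_n|=\Theta_s(n^{-\lceil s/4\rceil})$.

Every Boolean pseudo-expectation of degree at least $s$ respects this identity. Since $\|h_s\|_{A_s}=0$, it violates both (1) and the exact constraints for large $n$. ∎

**Remark 7.1.** For even $k$, the same code with $s=k$ has $O_k(\mu^{-k})$ points, and the average of $h_k$ over it is $O_k(1/n)$. This refutes, with constant tolerance, any fixed $A$ whose first non-Gaussian moment is the $k$-th.

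On all these codes, the average of $\langle x_u,v\rangle^4$ is exactly $3-2/n$. So the tolerance $\widetilde O(m^{-1/2})$ used in [DKPP24] cannot hold for general incoherent data.

## 8 Applications to Non-Gaussian Samples and Mixture Models

Since our bounds hold for every dataset, they apply to dependent samples and to adversarially selected subsamples.

**Corollary 8.1.** *Fix $\varepsilon\in(0,1)$, $k\ge4$, and a subgaussian $A$ matching $k-1$ moments of $\gamma$. Draw polynomially many pairwise independent samples from isotropic log-concave laws on $\mathbb R^n$, and normalize them. With high probability, every subset of at most $n^{(1-\varepsilon)k/4}$ of these points has a pseudo-expectation of degree $n^{\Omega(\varepsilon)}$ that satisfies $|v|^2=n$ and (1), with $\mu=n^{-1/2}\log^3n$ and $c=\varepsilon/256$.*

*Proof.* One-dimensional marginals of isotropic log-concave laws have exponential tails. So $|\langle X,X'\rangle|\le|X'|\log^2n$, except with probability $n^{-\omega(1)}$. By [GM11], $|X|\ge\sqrt n/2$, except with probability $e^{-\Omega(\sqrt n)}$. A union bound gives $\mu$-incoherence. Now apply the spherical form of Theorem 2.2 with $\varepsilon/2$. ∎

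**Gaussian mixtures.** The parallel pancakes law of [DKS17] is that of $\sqrt{1-b^2}\,a+bg$, where $a\sim A_s$ and $g\sim\gamma$ are independent. It matches $2s-1$ moments and is subgaussian uniformly in the width $b\in[0,1]$. Theorem 2.2 therefore applies to every flat incoherent dataset of size $\mu^{-(1-\varepsilon)s}$, however thin the pancakes are. Theorem 2.3 gives exact constraints at width zero.

**Robust statistics.** The laws used in [DKPP24, Section 9] for robust mean estimation, robust covariance estimation and list-decodable mean estimation all have Gaussian tails. For each of them, Theorem 2.2 gives a polynomial-degree lower bound on every dataset of coherence $\widetilde O(n^{-1/2})$, with half the sample exponent obtained there.

## References

- [BBH+21] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT 2021.
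- [BCK15] B. Barak, S. O. Chan, P. Kothari. Sum of squares lower bounds from pairwise independence. STOC 2015.
- [BHK+16] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS 2016.
- [BK19] A. Bandeira, D. Kunisky. Sum-of-squares optimization and the sparsity structure of equiangular tight frames. SampTA 2019.
- [DF84] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Annals of Statistics, 1984.
- [DKPP24] I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [GJJ+20] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. arXiv:2009.01874.
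- [GM11] O. Guédon, E. Milman. Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. GAFA, 2011.
- [KMOW17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
- [Kun20] D. Kunisky. Positivity-preserving extensions of sum-of-squares pseudomoments over the hypercube. arXiv:2009.07269.
- [MRX20] S. Mohanty, P. Raghavendra, J. Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. arXiv:1911.01411.
- [MS77] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
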